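# The Optimal Bandwidth for Distributed Selection of Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When Gaussian samples are spread over many machines, the graph of a sparse $p\times p$ inverse covariance matrix can be recovered from messages of size $p^{2-c}$, for some $c>0$. We determine the best such exponent. More precisely, we find the trade-off between bandwidth, number of machines, local sample size and edge strength for graphs of bounded degree, up to logarithmic factors. One of two methods is always optimal: sending the most significant entries of a local estimate, or sending part of the observations. No combination of the two, and no amount of interaction, does better. For matchings, the result extends down to two samples per machine, where a locality-sensitive filter becomes optimal.

## 1. Introduction

The zeros of an inverse covariance matrix encode the conditional independences of a Gaussian vector. If the samples are stored on different machines, the size of the messages limits how well this structure can be learned.

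Arroyo and Hou [1] studied this problem with $n$ samples per machine and edges of strength of order $\sqrt{\log p/n}$. In their method, each machine sends the largest entries of a debiased estimate. They show that a bandwidth $p^{2-c}$ suffices for model selection, with an unspecified constant $c$. This leaves open how small the bandwidth can be, and whether entries are the right thing to send.

We answer both questions. For example, take $n=p^\nu$, order $p$ edges, partial correlations at least $\sqrt{2r\log p/n}$, and a sufficiently large polylogarithmic number of machines. The optimal constant is then
$$c=\min\{1,\ \max(r,\,1-\nu)\}.$$
Theorem 1 gives the answer for every number of machines, up to logarithmic factors.

The main contribution is the lower bound. There are two ways to save a polynomial factor. A machine can select unusually large entries. When $n<p$, it can also use the fact that $np$ numbers determine all $p^2$ entries. One might hope to multiply the two savings, for instance by compressing the list of large entries through its geometry. We prove that only the larger of the two is available.

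### 1.1 Related Work

The closest lower bound is due to Dagan and Shamir [2]. They show that finding a pair with correlation $\rho$ takes about $p^2/(n\rho^2)$ bits in total. Their Gaussian result needs $n\ge Cp^6$ and $n\rho^2$ smaller than an inverse power of $\log p$. They note that exchanging samples is cheaper for small $n$, and leave the remaining regimes open. We treat $n\rho^2$ from a constant up to order $\log p$, which includes the scaling of [1], and we allow $n\ll p$.

For sparse normal means, Braverman et al. [3] prove lower bounds for weak signals. Amiraz, Krauthgamer and Nadler [4] analyze thresholding followed by voting for stronger signals, and ask for matching lower bounds. Our first method combines their voting step with the local step of [1]. The works [5, 6] split the variables among machines, which is a different problem.

We use Jayram's Hellinger inequality [7] as in [3], the Maurey–Pisier interpolation [8], and moment bounds for random signs [9, 10]. Lemma 2 is a small-set analogue of sampling theorems for cuts [11].

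### 1.2 Outline

Section 2 describes the model and the two methods. Section 3 states the results, Section 4 compares the methods numerically, and Section 5 discusses the limitations. All proofs are in the appendix.

## 2. Distributed graph selection by sending entries or observations

Each of $M$ machines holds $n$ independent samples from $N(0,\Sigma)$ in $\mathbb R^p$. Let $\Theta=\Sigma^{-1}$ and $\rho_{ij}=\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$. The edges are the pairs $i\ne j$ with $\rho_{ij}\neq0$, and $\rho$ is a known lower bound on their strength $|\rho_{ij}|$.

In a *protocol*, machines write bits on a public board, in any number of rounds. The board and shared randomness determine who writes next and when to stop. Each machine writes at most $B$ bits in total. A central hub reads the board and outputs a graph.

Let $Q$ be the law of two independent vectors $x,y\sim N(0,I_n)$. Let $P$ be their law when the pairs $(x_k,y_k)$ are independent, standardized Gaussian, and have correlation $\rho$. The likelihood ratio $L=dP/dQ$ satisfies
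$$\log L(x,y)=-\frac n2\log(1-\rho^2)+\frac{2\rho\langle x,y\rangle-\rho^2\|x\|^2-\rho^2\|y\|^2}{2(1-\rho^2)}.\tag{1}$$
The Neyman–Pearson power $\beta(\alpha)=\max\{P(E):Q(E)\le\alpha\}$ is concave, with $\beta(0)=0$ and $\beta(\alpha)\geq\alpha$. The information carried by a message under the two methods is measured by
$$I_{\rm ent}=\beta\!\left(\frac B{p^2}\right),\qquad I_{\rm obs}=\rho^2\min\left\{\frac Bp,\ \Big(\frac Bp\Big)^{2/(1+\rho)}\right\}.$$

The first method applies a test to every pair. For $n\ge\log^{10}p$, the test thresholds a debiased estimate, as in [1, 12]. The tests and tuning constants are specified in the appendix.

**Algorithm 1: Sending entries**

*Input:* a thinning rate $\kappa$, a target rate $q$, and a set $F$ of edges already found.

*Machine:*
1. List the pairs outside $F$ that pass the test.
2. Keep each listed pair independently with probability $\kappa$.
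3. Send the list if it fits in $B$ bits, and the empty list otherwise.

*Central hub:* Return the pairs named by at least a fraction $(1-c_0)\kappa q$ of the machines.

The second method computes no entries. Put $B_0=\lfloor B/\log^2p\rfloor$, and let $\bar\Phi$ be the standard normal tail.

**Algorithm 2: Sending observations**

*Machine:*
1. If $n\ge\log^{10}p$ or $B_0\ge p$, choose $k=\min(p,B_0)$ variables at random. Send their indices and their first $n_0=\min(n,\lfloor B_0/k\rfloor)$ observations, each rounded to $O(\log p)$ bits.
2. Otherwise, send the set of variables whose first observation exceeds $t$, where $\bar\Phi(t)=B_0/(2p)$. Send the empty set if it does not fit.

*Central hub:* In case 1, estimate each covariance from the available observations and return the support of a sparse inverse. In case 2, return the pairs that appear together unusually often.

Case 2 is the Gaussian filter used in nearest neighbor search [13].

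## 3. Theoretical results

Fix a constant $A\ge2$ and let $p$ be sufficiently large. Constants $c,C>0$ depend only on $A$. We write $f\lesssim g$ for $f\le C(\log p)^Cg$.

**(A1)** $\Theta$ has at most $A$ non-zeros per row, and its eigenvalues lie in $[1/A,A]$.

**(A2)** There are at most $s$ edges, where $1\le s\le Ap$, and each has $|\rho_{ij}|\ge\rho$.

**(A3)** $1/A\le n\rho^2\le A\log p$, $\ \rho\le1-1/A$, $\ 2\le n\le p^A$, and $\log^4p\le B\le p^2/2$.

Let $\mathcal G$ be the class of models satisfying (A1) and (A2). Let $\mathcal M\subset\mathcal G$ be the class of matchings: all variances are one, at most $s$ disjoint pairs have correlation $\rho$, and all other correlations vanish.

The first result bounds the information that one message carries about all candidate edges together.

**Lemma 1.** *Assume (A3). Let $x_1,\dots,x_p,y_1,\dots,y_p$ be independent $N(0,I_n)$ vectors. Let $W$ be any random variable, jointly distributed with them, that takes at most $2^B$ values. With $g_{ij}=\mathbb E[L(x_i,y_j)\mid W]$,*
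$$D(W):=\sum_{i,j}\mathbb E\,\frac{(g_{ij}-1)^2}{g_{ij}+1}\ \lesssim\ p^2\,(I_{\rm ent}+I_{\rm obs}).$$

The two quantities add, so the better of the two algorithms attains the bound.

**Theorem 1.** *Assume (A3) and define*
$$M_*=1+\frac sB+\frac1{I_{\rm ent}+I_{\rm obs}}.$$

1. *Every protocol that recovers the graph of each model in $\mathcal M$ with probability at least $2/3$ has $M\gtrsim M_*$.*
2. *There is a polynomial-time protocol with $M\lesssim M_*$ that recovers the graph of each model in $\mathcal M$ with probability at least $1-1/p$. If $n\ge\log^{10}p$, the same holds for $\mathcal G$.*

*The protocol in part 2 uses one round, except on $\mathcal G$ when both $B<s$ and $I_{\rm ent}>I_{\rm obs}$. In that case it uses $O(\log p)$ rounds.*

In the scaling of [1], this identifies the bandwidth exponent.

**Corollary 1.** *Fix $\nu,r>0$, $\sigma\in[0,1]$ and $\mu\ge0$. Let $n=p^{\nu+o(1)}$, $n\rho^2=(2r+o(1))\log p$, $s=p^{\sigma+o(1)}$ and $M=p^{\mu+o(1)}$, with $M$ at least a sufficiently large power of $\log p$. Define*
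$$b_{\rm ent}=2-(\sqrt r+\sqrt\mu)^2,\qquad b_{\rm obs}=1+\max\Big\{\nu-\mu,\ \frac{\nu-\mu}2\Big\},$$
$$b_*=\max\{0,\ \sigma-\mu,\ \min(b_{\rm ent},b_{\rm obs})\}.$$
*For $B=\lfloor p^b\rfloor$ with $0<b<2$, consistent selection on $\mathcal G$ is possible if $b>b_*$ and impossible if $b<b_*$.*

For edges of constant strength, the relevant sample size is of order $\log p$. For $0\le\lambda<1/\rho$, put
$$\psi(\lambda)=-\tfrac\lambda2\log(1-\rho^2)-\tfrac12\log(1-\lambda^2\rho^2).$$

**Corollary 2.** *Fix $\rho\in(0,1)$, $\gamma>0$ and $b\in(0,2)$. Let $n\sim\gamma\log p$, $s=p^{\sigma+o(1)}$ and $B=\lfloor p^b\rfloor$. The least number of machines for selection on $\mathcal M$ is $p^{\mu_*+o(1)}$, where*
$$\mu_*=\max\left\{0,\ \sigma-b,\ \min\left(\sup_{0\le\lambda<1/\rho}\frac{\lambda(2-b)-\gamma\psi(\lambda)}{1+\lambda},\ \frac{2(1-b)}{1+\rho}\right)\right\}.$$

## 4. Comparison of the methods

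The table evaluates Corollary 1 at $\sigma=1$, $\nu=0.2$ and $r=0.04$. These are exact exponents, not simulation results.

| $\mu$ | 0 | 0.16 | 0.36 | 0.64 | 1 |
|---|---|---|---|---|---|
| Entries, $b_{\rm ent}$ | 1.96 | 1.64 | 1.36 | 1.00 | **0.56** |
| Observations, $b_{\rm obs}$ | **1.20** | **1.04** | **0.92** | **0.78** | 0.60 |

The bold values are optimal among all protocols. Sending observations can remain optimal even when a message has fewer than $p$ bits. Thresholding takes over once there are enough machines. If $n\ge p$, then $I_{\rm obs}\lesssim B/p^2\le I_{\rm ent}$, so sending entries is always optimal.

In Corollary 2, the exponent for entries tends to $(2-b)/(1+\rho)$ as $\gamma\to0$. For $b<1$, the filter improves on it by $b/(1+\rho)$ while reading one sample per machine.

## 5. Discussion

For bounded degree and the signal range in (A3), Theorem 1 determines the communication cost of Gaussian graph selection up to logarithmic factors. Three cases are not settled. We do not treat growing degree. For $n<\log^{10}p$, the lower bound applies to $\mathcal G$, but we match it only on $\mathcal M$. Finally, when $B<s$ and edge strengths differ, we do not determine whether the extra rounds of Algorithm 1 are necessary.

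## 6. Appendix

Write $\omega=2/(1+\rho)\in(1,2)$. The norm $\|\cdot\|_\infty$ is entrywise.

### 6.1 Dense submatrices

A heavy submatrix of truncated likelihood ratios can arise from separate large entries, or from a set of vectors in a small region. The next lemma shows that nothing does better than these two.

**Lemma 2.** *Let $0\le\ell\le\min(L,2\tau)$ be measurable, with $\tau\le p^2$, and let $x_i,y_j$ be as in Lemma 1. For any fixed $K$, with probability at least $1-p^{-K}$, every $1\le m\le p$ and all sets with $|S|,|T|\le m$ satisfy*
$$\sum_{i\in S,\,j\in T}\ell(x_i,y_j)\lesssim m\tau+p^2(m/p)^\omega .$$
*The implied constant may depend on $K$.*

**Proof.** Generate the data by drawing a pool of $N=p^{C}$ Gaussian vectors on each side, and then a uniform $p$-subset of each pool.

*Step 1: the pool.* For probability measures $\pi,\pi'$, let $G_\alpha(\pi,\pi')$ be the supremum of $\iint u(x)v(y)\ell(x,y)\,d\pi\,d\pi'$ over $[0,1]$-valued $u,v$ with means at most $\alpha$. Gaussian hypercontractivity [14, Ch. 11] states that $\mathbb E_P[u(x)v(y)]\le\|u\|_{L^{1+\rho}}\|v\|_{L^{1+\rho}}$. Hence $G_\alpha\le\alpha^\omega$ when both measures are standard Gaussian.

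Put $f_u=\int u(x)\ell(x,\cdot)\,d\pi(x)$. For fixed $u$, the supremum over $v$ equals
$$\min_{0\le t\le2\tau}\Big\{\alpha t+\int(f_u-t)_+\,d\pi'\Big\}.$$
Replace $\pi'$ by the empirical measure of $N$ draws. By symmetrization and contraction, the expected change in $G_\alpha$, maximized over $\alpha$, is at most
$$4\,\mathbb E\sup_{u,t}\Big|\frac1N\sum_j\varepsilon_j(f_u(y_j)-t)\Big|\le4\int\mathbb E\Big|\frac1N\sum_j\varepsilon_j\ell(x,y_j)\Big|\,d\pi(x)+\frac{8\tau}{\sqrt N}\le\frac{16\tau}{\sqrt N},$$
where the $\varepsilon_j$ are random signs. Do this on both sides and apply Markov's inequality. With probability at least $1-p^{-K-1}$, the pools satisfy $G_\alpha\le\alpha^\omega+p^{-2}$ for all $\alpha$.

*Step 2: subsampling.* Fix such pools, with matrix $(\ell_{ij})$. Give each row and column a capacity, and define
$$J(m)=\frac1m\max\sum_{i,j}u_iv_j\ell_{ij},$$
over nonnegative $u,v$ that respect the capacities and each sum to at most $m$. With all capacities equal to $p/N$, Step 1 gives $J(m)\le2p(m/p)^{\omega-1}$.

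Now replace the column capacities by the indicator of a uniform $p$-subset. Let $m$ be a power of two with $4\log_2N\le m\le p$. We claim that, with probability at least $1-2^{-m/2}$,
$$J_{\rm new}(m)\le J_{\rm new}(m/2)+CJ_{\rm old}(m)+C\tau\log^2N.\tag{2}$$

Let $k=\lfloor m/(2\log_2N)\rfloor$. There are at most $N^k\le2^{m/2}$ vectors of the form $\tilde f=(m/k)\sum_{l=1}^k\ell_{i_l\cdot}$. For each one, let $U(\tilde f)$ consist of the $\lceil mN/(32p)\rceil$ columns where it is largest. The probability that $U(\tilde f)$ contains at least $m/2$ sampled columns is at most
$$\binom p{m/2}\Big(\frac m{24p}\Big)^{m/2}\le2^{-m}.$$
Assume that this happens for no $\tilde f$.

Take a feasible $u$, which we may assume sums to $m$, and put $f=\sum_iu_i\ell_{i\cdot}$. Draw $i_1,\dots,i_k$ independently from $u/m$. By Bernstein's inequality, some resulting $\tilde f$ satisfies $|\tilde f_j-f_j|\le f_j/2+\eta$ for all $N$ columns, with $\eta=C\tau\log^2N$. Write $U=U(\tilde f)$.

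The best $v$ selects the $m$ sampled columns with the largest $f_j$. The top $m/2$ contribute at most $mJ_{\rm new}(m/2)$, since $u/2$ is feasible at size $m/2$. One of them lies outside $U$. So each of the other $m/2$ columns contributes at most
$$2\min_U\tilde f+2\eta\le3\min_Uf+4\eta.$$
The vector $(p/N)\mathbf 1_U$ was feasible before sampling and has sum at least $m/32$. Hence $\min_Uf\le32J_{\rm old}(m)$, which proves (2).

Sum (2) over dyadic sizes, starting at $m_0=O(\log p)$, where $J(m_0)\le2\tau m_0$. Then repeat the argument for the rows. For a large enough $m_0$, the total failure probability is at most $p^{-K}$, and
$$J(m)\le C\log^2p\,\big(p(m/p)^{\omega-1}+\tau\log^2p\big)$$
for dyadic $m$. Other sizes follow by halving $u$ and $v$. ∎

### 6.2 Proof of Lemma 1

Let $D_*\le2p^2$ be the supremum of $D(W)$ over all admissible joint laws. Fix $W$ and set $a_{ij}=a_{ij}(W)=(g_{ij}-1)/(g_{ij}+1)$. Then
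$$|a_{ij}|\le1,\qquad\mathbb E\sum a_{ij}^2\le D_*,\qquad D(W)=\mathbb E\sum a_{ij}\big(L(x_i,y_j)-1\big).$$

*Step 1: truncation.* Choose $\tau$ with $Q(L>\tau)=B/p^2$. Then $P(L>\tau)=I_{\rm ent}$ and $B\tau\le p^2I_{\rm ent}$.

Fix a smooth $\varphi$ that is the identity on $[0,1]$, is constant on $[3,\infty)$, and satisfies $1\le\varphi(z)\le\min(z,2)$ for $z\ge1$. Put $\ell=\tau\varphi(L/\tau)$. Then $\ell\le\min(L,2\tau)$ and $\mathbb E_Q(L-\ell)\le I_{\rm ent}$. By (1),
$$\nabla_y\ell=h_1\rho\,(x-\rho y),\qquad H:=\nabla_x\nabla_y^{\top}\ell=h_1\rho\,I_n+h_2\rho^2(y-\rho x)(x-\rho y)^{\top},\tag{3}$$
for scalar functions with $|h_1|,|h_2|\le C\ell$.

*Step 2: interpolation.* Let $x',y'$ be copies of the arrays, independent of each other and of $(x,y,W)$. Since $L$ integrates to one in each argument,
$$D(W)\le\mathbb E\sum a_{ij}\big[\ell(x_i,y_j)-\ell(x_i,y_j')\big]+2p^2I_{\rm ent},$$
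$$D(W)\le\mathbb E\sum a_{ij}\big[\ell(x_i,y_j)-\ell(x_i,y_j')-\ell(x_i',y_j)+\ell(x_i',y_j')\big]+4p^2I_{\rm ent}.$$
Write the differences as integrals along $y\sin\theta+y'\cos\theta$, $0\le\theta\le\pi/2$, and likewise for $x$. At each angle, the point and its velocity are independent standard Gaussian arrays.

Choose angles at which the expected integrand is at least its average. Rename the points $x,y$ and their velocities $\dot x,\dot y$. For each of the two expressions
$$Z_w=\sum_{i,j}a_{ij}(w)\langle\nabla_y\ell_{ij},\dot y_j\rangle\qquad\text{or}\qquad Z_w=\sum_{i,j}a_{ij}(w)\,\dot x_i^{\top}H_{ij}\dot y_j,\tag{4}$$
we obtain a joint law under which
$$D(W)\le C\,\mathbb E|Z_W|+4p^2I_{\rm ent}.\tag{5}$$
Here the subscript $ij$ means evaluation at $(x_i,y_j)$.

Define $V_w=\sum a_{ij}(w)^2\ell_{ij}$. Let $g'_{ij}$ be the conditional expectation of $L_{ij}$ given $W$, for the new arrays. The variable $W$ still takes at most $2^B$ values, so its new joint law is admissible. Also, $a^2g\le3a^2+3(g-1)^2/(g+1)$ whenever $|a|\le1$ and $g\ge0$. Therefore
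$$\mathbb EV_W\le\mathbb E\sum a_{ij}^2g'_{ij}\le6D_*.\tag{6}$$

*Step 3: a good event.* For any fixed $K$, the following hold with probability at least $1-p^{-K}$.

- **(E1)** All coordinates of $x,y,\dot x,\dot y$ are $\lesssim1$ in absolute value.
- **(E2)** For every $|S|\le n$, $\|\sum_{i\in S}x_ix_i^{\top}\|_{\rm op}\lesssim n$, and likewise for $y$.
- **(E3)** For every $j$, $\sum_i\ell_{ij}\lesssim p+\tau$.
- **(E4)** The conclusion of Lemma 2 holds.

For (E2), an $n\times n$ Gaussian matrix has norm above $2\sqrt n+z$ with probability at most $e^{-z^2/2}$, and there are at most $(p+1)^n$ sets. Property (E3) is Bernstein's inequality given $y_j$. By (E1) and (A3), $\rho\|x_i\|\lesssim 1$ and $\rho\|y_j\|\lesssim1$.

Since $|a_{ij}|\le1$, we have $\mathbb EZ_W^2\le p^C$. For large $K$, the complement of the good event thus contributes at most $1\le p^2I_{\rm ent}$ to $\mathbb E|Z_W|$.

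Condition on $x,y$ and on the absolute values of the coordinates of $\dot x,\dot y$. This determines the good event, and leaves the signs of $\dot x,\dot y$ independent and uniform. We will show that, on the good event, one of the expressions in (4) satisfies the conditional moment bound
$$\|Z_w\|_{L^B}\lesssim\sqrt{\Lambda V_w}+\Lambda\quad\text{for every }w,\qquad\Lambda:=B\tau+p^2I_{\rm obs}.\tag{7}$$

This suffices. There are at most $2^B$ values of $w$, so on the good event $\max_w|Z_w|/(\sqrt{\Lambda V_w}+\Lambda)$ has $L^B$ norm $\lesssim1$. Cauchy–Schwarz, (5) and (6) give
$$D(W)\lesssim\sqrt{\Lambda D_*}+\Lambda+p^2I_{\rm ent}.$$
Taking the supremum over $W$ yields $D_*\lesssim\Lambda+p^2I_{\rm ent}$, which is the lemma.

*Step 4: proof of (7) for $B\ge p$.* Use the first expression in (4). Given $z\in\mathbb R^p$, sort its entries by magnitude into blocks of $n$. The Euclidean norm of each later block is at most $n^{-1/2}$ times the $\ell_1$ norm of the preceding one. So (E2) gives
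$$\Big\|\sum_iz_ix_i\Big\|\lesssim\sqrt n\,\|z\|+\|z\|_1.$$
Apply this with $z_i=a_{ij}h_1(x_i,y_j)$. By (3) and $n\rho^2\lesssim1$,
$$\Big\|\sum_ia_{ij}\nabla_y\ell_{ij}\Big\|^2\lesssim\sum_ia_{ij}^2\ell_{ij}^2+\rho^2\Big(\sum_i|a_{ij}|\ell_{ij}\Big)^2\lesssim(\tau+\rho^2p)\sum_ia_{ij}^2\ell_{ij}.$$
The last step uses Cauchy–Schwarz and (E3). Khintchine's inequality and (E1) now give $\|Z_w\|_{L^B}^2\lesssim B(\tau+\rho^2p)V_w=\Lambda V_w$.

*Step 5: proof of (7) for $B<p$.* Use the second expression in (4). Let $\mathcal K=\{u:\|u\|_\infty\le1,\ \|u\|^2\le B\}$. For random signs $\varepsilon$ and a bounded symmetric set $\mathcal T$, Dilworth and Montgomery-Smith [9] prove
$$\Big\|\sup_{z\in\mathcal T}\langle\varepsilon,z\rangle\Big\|_{L^B}\le C\,\mathbb E\sup_{z\in\mathcal T}\langle\varepsilon,z\rangle+C\sup_{z\in\mathcal T,\,u\in\mathcal K}\langle u,z\rangle.$$
For a matrix $G$ and independent signs $\varepsilon'$, apply this first to $\varepsilon'$ with $\mathcal T=\{\pm G^\top\varepsilon\}$, and then to $\varepsilon$ with $\mathcal T=G\mathcal K$. In the first application the expectation term is absorbed, since $\mathcal K$ contains the unit ball. We get the following form of Latała's bound [10]:
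$$\|\varepsilon^{\top}G\varepsilon'\|_{L^B}\le C\sqrt B\,\|G\|_F+C\sup_{u,v\in\mathcal K}u^{\top}Gv.\tag{8}$$

Let $G$ be the $np\times np$ matrix with blocks $a_{ij}H_{ij}$. By (E1), the magnitudes of the coordinates of $\dot x,\dot y$ cost only a logarithmic factor in (8). By (3), $\|H_{ij}\|_F\lesssim\ell_{ij}$, so $\|G\|_F^2\lesssim\tau V_w$. It remains to bound the supremum.

Split $u,v\in\mathcal K$ into blocks $u_i,v_j\in\mathbb R^n$. Then $\|u_i\|^2,\|v_j\|^2\le n$, so $\rho\|u_i\|\lesssim 1$ and $\rho\|v_j\|\lesssim1$.

For each $i$, put $\xi_{ij}=\rho|\langle u_i,y_j\rangle|$ on the $\min(n,p)$ indices $j$ where this quantity is largest, and $\xi_{ij}=0$ elsewhere. By (E2), $\sum_j\xi_{ij}^2\lesssim\rho^2n\|u_i\|^2$, and every remaining index has $|\langle u_i,y_j\rangle|\lesssim\|u_i\|$. Hence
$$\rho\,|\langle u_i,y_j-\rho x_i\rangle|\lesssim\xi_{ij}+\rho\|u_i\|,\qquad\sum_{i,j}\xi_{ij}^2\lesssim B.$$
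Define $\eta_{ij}$ in the same way from $v_j$ and the vectors $x_i$. Then (3) gives
$$|u_i^{\top}H_{ij}v_j|\lesssim\ell_{ij}\big(\xi_{ij}\eta_{ij}+\xi_{ij}+\eta_{ij}+\rho\|u_i\|\|v_j\|\big).$$
Multiply by $|a_{ij}|$ and sum. Use $|a_{ij}|\ell_{ij}\le2\tau$ for the first term, and Cauchy–Schwarz throughout. This yields
$$u^{\top}Gv\lesssim B\tau+\sqrt{B\tau V_w}+\sqrt{YV_w},\qquad Y:=\rho^2\sum_{i,j}\ell_{ij}\|u_i\|^2\|v_j\|^2.$$

If $B\le n$, then $Y\le2\rho^2\tau B^2\lesssim B\tau$. Otherwise put $m=\lceil B/n\rceil\le2B/n$. The weights $\|u_i\|^2/n$ lie in $[0,1]$ and sum to at most $m$, and the same holds for $v$. A bilinear form in such weights is maximized at indicators of sets. So (E4) gives
$$Y\lesssim\rho^2n^2\big(m\tau+p^2(m/p)^\omega\big)\lesssim B\tau+n^{2-\omega}\rho^2p^2(B/p)^\omega.$$
Finally, $n^{2-\omega}\le n^{2\rho}\le(A\log p)^2\rho^{-4\rho}\lesssim1$. Thus $Y\lesssim\Lambda$, and (7) follows. ∎

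### 6.3 Proof of Theorem 1, part 1

The class $\mathcal M$ contains at least $2^{s'}$ graphs, where $s'=\min(s,\lfloor p/2\rfloor)$. For fixed randomness, the protocol has at most $2^{MB}$ outputs. Thus $MB\ge s'-1$. Together with $M\ge1$, this gives $M\gtrsim1+s/B$.

Next, fix a pair $e$ and all the randomness of the protocol. For $U\subset[M]$, let $\Pi_U$ be the law of the transcript when machines in $U$ sample from the model with the single edge $e$, and the others from the empty model. Put $z_U=\sqrt{\Pi_U}-\sqrt{\Pi_\emptyset}$. We recall the proof of Jayram's inequality [7],
$$\|z_{[M]}\|^2\le4\sum_{m=1}^M\|z_{\{m\}}\|^2.\tag{9}$$

The inputs that produce a given transcript form a product set. So disjoint $U,U'$ satisfy $\Pi_U\Pi_{U'}=\Pi_{U\cup U'}\Pi_\emptyset$, and hence $\|z_{U\cup U'}\|=\|z_U-z_{U'}\|$. Any $k$ vectors satisfy $\sum_{i<j}\|z_i-z_j\|^2\le k\sum_i\|z_i\|^2$. Averaging over pairings, an even number $k$ of disjoint sets can therefore be merged in pairs while $\sum\|z_U\|^2$ grows by a factor of at most $k/(k-1)$. Start with the singletons, padded with empty sets to a power of two. Since $\prod_{l\ge1}(1-2^{-l})^{-1}<4$, we obtain (9).

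Now average over the randomness. The protocol distinguishes the two models with total variation at least $1/3$, so the left side of (9) averages to at least $1/9$.

In the $m$th term on the right, reveal the data of all other machines. This can only increase the Hellinger distance, and the law of these data does not depend on $e$. The transcript is then a function of machine $m$'s data with at most $2^B$ values.

Sum over the $\lfloor p/2\rfloor^2$ pairs that join two fixed halves of the variables. Pad each half with independent vectors to apply Lemma 1, and use $(\sqrt g-1)^2\le(g-1)^2/(g+1)$. This gives $p^2\lesssim Mp^2(I_{\rm ent}+I_{\rm obs})$. ∎

### 6.4 The local tests

We use a variant of CLIME [15]. Suppose $\|\tilde\Sigma-\Sigma\|_\infty\le\epsilon$, and put $K=A^{3/2}$. Minimize $\|\tilde\Sigma\Omega-I\|_\infty$ over symmetric $\Omega$ with absolute row sums at most $K$. Since $\Theta$ is feasible, a minimizer has $\|\Sigma\Omega-I\|_\infty\le2K\epsilon$, and so $\|\Omega-\Theta\|_\infty\le2K^2\epsilon$. Deleting entries of magnitude at most $2K^2\epsilon$ gives $\hat\Theta$ with
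$$\operatorname{supp}\hat\Theta\subset\operatorname{supp}\Theta,\qquad\|\hat\Theta-\Theta\|_\infty\le4K^2\epsilon.\tag{10}$$

A Gaussian integral gives $\mathbb E_QL^{1+\lambda}=e^{n\psi(\lambda)}$. By Hölder's inequality,
$$\beta(\alpha)\le\big(\alpha^\lambda e^{n\psi(\lambda)}\big)^{1/(1+\lambda)},\qquad0\le\lambda<1/\rho.\tag{11}$$

**Lemma 3.** *Consider the class $\mathcal G$ if $n\ge\log^{10}p$, and $\mathcal M$ otherwise. There is a test, together with numbers $q_e$ indexed by pairs, such that:*

1. *Non-edges have $q_e=q_0$ and edges have $q_e\ge q_*$, with equality on $\mathcal M$. Here $q_*$ is known, $q_*\ge(1+c)q_0$, and $q_*\gtrsim I_{\rm ent}$.*
2. *Suppose $\kappa\sum q_e\le B_0$, where the sum is over edges outside $F$. Then a machine in Algorithm 1 transmits each pair $e\notin F$ with probability $(1+o(1))\kappa q_e$, uniformly.*

**Proof.** Put $\alpha=B_0/p^2$. By concavity, $\beta(\alpha)\gtrsim I_{\rm ent}$. A message holds at least $cB_0\log p$ pairs.

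*Case $n\ge\log^{10}p$.* Let $X$ be the local data matrix, $\hat\Sigma=X^\top X/n$ and $\epsilon=C\sqrt{\log p/n}$. The event $\mathcal E=\{\|\hat\Sigma-\Sigma\|_\infty\le\epsilon\}$ has probability at least $1-p^{-10}$. Compute $\hat\Theta$ as in (10), and the debiased estimate $\hat\Theta^d=2\hat\Theta-\hat\Theta\hat\Sigma\hat\Theta$ of [12]. The pair $(i,j)$ passes if
$$n(\hat\Theta^d_{ij})^2>t^2\,\hat\Theta_{ii}\hat\Theta_{jj},\qquad\text{where }2\bar\Phi(t)=\alpha.$$

With $\Delta=\hat\Theta-\Theta$,
$$\hat\Theta^d=2\Theta-\Theta\hat\Sigma\Theta-\Delta(\hat\Sigma-\Sigma)\Theta-\Theta(\hat\Sigma-\Sigma)\Delta-\Delta\hat\Sigma\Delta.$$
On $\mathcal E$, the last three terms are $O(\epsilon^2)$ entrywise, by (10) and (A1).

The vectors $z_i=X\Theta_{\cdot i}/\sqrt{\Theta_{ii}}$ are jointly Gaussian and standard, with coordinatewise correlations $\rho_{ij}$. Define
$$T_{ij}=\sqrt n\,\rho_{ij}-\frac{\langle z_i,z_j\rangle-n\rho_{ij}}{\sqrt n},\qquad h=\log^{-3}p.$$
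On $\mathcal E$, the pair passes if $|T_{ij}|>t+h$ and fails if $|T_{ij}|\le t-h$.

We use Cramér's theorem [16, Ch. VIII]. A standardized sum of $n$ i.i.d. uniformly subexponential variables has upper and lower tails $\bar\Phi(x)(1+O((1+x^3)/\sqrt n))$ for $0\le x\le n^{1/6}$. Our summands have variance $1+\rho_{ij}^2$. Therefore
$$\mathbb P(|T_{ij}|>t\pm h)=(1+o(1))\,q_{ij},\qquad q_{ij}:=\mathbb P\big(|N(\sqrt n\rho_{ij},1)|>t\big),$$
whenever $\sqrt n|\rho_{ij}|\le\log p$. For stronger edges, both sides are $1-o(1)$.

So $q_0=\alpha$, and we take $q_*=\mathbb P(|N(\zeta,1)|>t)$ with $\zeta=\sqrt n\rho\ge A^{-1/2}$. The ratio $q_*/q_0$ increases with $t$, because the likelihood ratio of $|N(\zeta,1)|$ to $|N(0,1)|$ is increasing. At $t=1$ it is already at least $1+c$. If $t>\zeta$, apply (11) with $1+\lambda=t/\zeta$ and $\alpha\le e^{-t^2/2}$. Since $n\psi(\lambda)=\zeta^2\lambda(1+\lambda)/2+o(1)$, we get, in all cases,
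$$\beta(\alpha)\le2e^{-(t-\zeta)_+^2/2}\lesssim q_*.\tag{12}$$

To control overflow, condition on $z_i,z_j$ and consider another pair $(k,l)$. Distances below are graph distances from $\{i,j\}$.

- If both endpoints are at distance at least two, $T_{kl}$ is independent of $(z_i,z_j)$.
- If $k$ is at distance at most one and $l$ at distance at least three, $z_l$ is independent of $(z_i,z_j,z_k)$. On $\mathcal E$ we have $\|z_k\|^2/n\le1+C\epsilon$. So the conditional probability of $\mathcal E\cap\{|T_{kl}|>t-h\}$ is at most $2\alpha$.
- Only $O(1)$ pairs remain.

The expected number of other retained pairs on $\mathcal E$ is thus $O(B_0)$. By Markov's inequality, overflow on $\mathcal E$ has conditional probability $O(1/\log p)$. Since $\mathbb P(\mathcal E^c)=o(\alpha)$, part 2 follows.

*Case $n<\log^{10}p$.* Let $P_\lambda\propto L^{1+\lambda}Q$. Under $P_\lambda$, the $n$ coordinate pairs are i.i.d. Gaussian. Their covariance $\Sigma_\lambda$ has equal diagonal entries and eigenvalues $(1\pm\rho)/(1\mp\lambda\rho)$. Put
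$$d_Q=\mathrm{KL}(P_\lambda\|Q)=n[(1+\lambda)\psi'(\lambda)-\psi(\lambda)],\qquad d_P=\mathrm{KL}(P_\lambda\|P)=n[\lambda\psi'(\lambda)-\psi(\lambda)].$$
Choose the least $\lambda\ge0$ with $d_Q\ge\log(1/\alpha)$. Then $\|\Sigma_\lambda\|_{\rm op}\le C\log p$ and $\|\Sigma_\lambda^{-1}\|_{\rm op}\le C$. Also $\beta(\alpha)\le e^{-d_P}$, by (11) if $\lambda>0$ and trivially if $\lambda=0$.

A pair passes if its $2\times2$ sample second-moment matrix $\hat S$ lies in
$$E=\{\|\hat S-\Sigma_\lambda\|_\infty\le1/(n\log p)\}.$$
For $n\ge2$, Bartlett's decomposition expresses the whitened $\hat S$ through independent $\chi^2_n$, $\chi^2_{n-1}$ and normal variables. It shows that this matrix is within $\delta\le1/n$ of the identity with probability at least $c\delta^3$. Hence $P_\lambda(E)\gtrsim1$.

The log density ratios among $P,Q,P_\lambda$, and among their marginals, are affine in $n\hat S$ with bounded coefficients. On $E$ they equal their $P_\lambda$-means up to $o(1)$. Thus
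$$q_0:=Q(E)\sim e^{-d_Q}P_\lambda(E),\qquad q_*:=P(E)\sim e^{-d_P}P_\lambda(E).\tag{13}$$
Since $d_Q-d_P=n\psi'(\lambda)\ge n\rho^2/2$, part 1 follows.

The two marginals of $P_\lambda$ are equal and $Q$ is a product, so each marginal has divergence at most $d_Q/2$. The same change of measure therefore gives $\sup_xQ(E\mid x)\le2e^{-d_Q/2}\le2\sqrt\alpha$. Given the two data columns of a pair, the expected number of other retained pairs is $O(p^2\alpha+p\sqrt\alpha+B_0)=O(B_0)$. Markov's inequality gives part 2. ∎

### 6.5 Proof of Theorem 1, part 2

We show that Algorithm 1 needs $\lesssim1/I_{\rm ent}+s/B$ machines and Algorithm 2 needs $\lesssim1+1/I_{\rm obs}$. We then use the first if $I_{\rm ent}>I_{\rm obs}$, and the second otherwise.

*Algorithm 1.* Let $q\ge q_*$, let $c_0$ be a small constant, and assume the condition in Lemma 3(2). By Chernoff's bound, $C\log p/(\kappa q)$ machines find every remaining edge with $q_e\ge q$, and no non-edge, with probability at least $1-p^{-2}$.

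In round $l=1,2,\dots$, use fresh machines with
$$q=\max(2^{-l},q_*),\qquad\kappa=\min\{1,\ B_0/(2sq)\}.$$
By induction, the edges not yet found have $q_e\le2q$, so the condition holds. Each round uses $\lesssim1/q_*+s/B$ machines, and $q$ reaches $q_*$ within $O(\log p)$ rounds.

On $\mathcal M$, only the last round is needed. If $s\le B$, one round with $q=q_*$ and $\kappa=\min(1,B_0/s)\gtrsim1$ suffices.

*Algorithm 2, case 1.* Take $M=C\log p\,(1+p^2/(\rho^2n_0k^2))$. With probability at least $1-p^{-2}$, every pair is observed in at least $C'\log p/\rho^2$ samples, where $C'$ grows with $C$. Clipping at $\pm p$ and rounding to precision $p^{-A-2}$ have negligible effect. By Bernstein's inequality, the entrywise averages satisfy $\|\tilde\Sigma-\Sigma\|_\infty\le\rho/(8AK^2)$ with probability at least $1-p^{-2}$.

Every edge has $|\Theta_{ij}|\ge\rho/A$, so (10) recovers the graph. If $B_0\geq p$, then $M\lesssim1+1/I_{\rm obs}$ follows from $n\rho^2\ge1/A$. If $B_0<p$, then $n\ge\log^{10}p$, so $p^{2\rho}\le C$ and the same bound holds.

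*Algorithm 2, case 2.* Ignoring overflow, a non-edge appears with probability $\pi_0=\bar\Phi(t)^2$, and an edge with some probability $\pi_1$. The derivative of a bivariate normal orthant probability in the correlation is the density at the corner. Hence
$$\pi_1-\pi_0=\int_0^\rho\frac{e^{-t^2/(1+z)}}{2\pi\sqrt{1-z^2}}\,dz.$$
Since $\bar\Phi(t)\le e^{-t^2/2}$, this is at least $c\rho\pi_0$. Restricting to $z\ge\rho-\rho/(1+t^2)$ also gives $\pi_1-\pi_0\gtrsim\rho(B/p)^\omega$.

The variables form independent groups of size at most two, so overflow has probability at most $p^{-10}$, which is negligible. Threshold the frequencies at $(\pi_0+\pi_1)/2$. By Chernoff's bound, this succeeds with
$$M=\frac{C\pi_1\log p}{(\pi_1-\pi_0)^2}\lesssim\rho^{-2}(p/B)^\omega\le1/I_{\rm obs}.\qquad∎$$

### 6.6 Proof of the corollaries

Enlarge $A$ if necessary so that (A3) holds.

In Corollary 1, the threshold in Lemma 3 satisfies $t^2\sim2(2-b)\log p$. Inequality (12) bounds $I_{\rm ent}$ from above. The test $|\langle x,y\rangle|>t\sqrt n$ and Cramér's theorem give a matching lower bound. Thus
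$$I_{\rm ent}=p^{-(\sqrt{2-b}-\sqrt r)_+^2+o(1)},\qquad I_{\rm obs}=p^{-\nu+\min(b-1,\,2b-2)+o(1)},$$
and $I_{\rm ent}\to1$ when $b>2-r$. Substitute into Theorem 1 and solve for $b$.

In Corollary 2, (13) shows that the infimum of (11) over $\lambda$ is attained by a test up to logarithmic factors. This gives the first term in the minimum. The second is the exponent of $1/I_{\rm obs}$ for $b\le1$. For $b>1$ we have $I_{\rm obs}\to\infty$, in agreement with the formula. ∎
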